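\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{{\rm Gr}}
\newcommand{\Ca}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Continuity of Minima under Pointwise Compactness:\\
A Dichotomy for Separable Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local results of Feinberg and Kasyanov~\cite{FK} require level sets to be compact uniformly as the parameter approaches a point. This paper assumes compactness only for each fixed parameter, together with lower semi-continuity of the strict level sets and complete metrizability of the parameter space. For a separable Banach decision space with its weak topology there are two possibilities. Either the local results apply, in every such problem, at a residual set of parameters, or there is such a problem with one real parameter, a linear objective, and uniformly bounded convex feasible sets, whose minimizer is unique and nowhere weakly continuous. The second case occurs exactly when the space contains a certain dyadic tree. It occurs for $C[0,1]$ and not for $L_1[0,1]$. For Banach spaces not containing $\ell_1$, separable or not, the first case holds if and only if the dual space is separable.
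\end{abstract}

\section{Introduction and Main Results}

Let a parameter $x$ range over a Hausdorff space $\X$, and let decisions $y$ be chosen from nonempty subsets $\Phi(x)$ of a Hausdorff space $\Y$. For a real-valued function $u$ on $\Gr(\Phi):=\{(x,y):y\in\Phi(x)\}$, the value function and the solution multifunction are
\[
v(x):=\inf_{y\in\Phi(x)}u(x,y),\qquad
\Phi^*(x):=\{y\in\Phi(x):u(x,y)=v(x)\}.
\]

A mapping $F:\X\to2^{\Y}$, whose values may be empty, is \emph{lower semi-continuous} if the set $\{x:F(x)\cap W\ne\emptyset\}$ is open for each open $W\subseteq\Y$. It is \emph{upper semi-continuous at $x$} if each open set containing $F(x)$ contains $F(x')$ for all $x'$ near $x$. We write $\K(\Y)$ for the collection of nonempty compact subsets of $\Y$. A set is \emph{meager} if it is a countable union of nowhere dense sets, and \emph{residual} if its complement is meager.

\begin{definition}[{Feinberg and Kasyanov \cite[Definition~2]{FK}}]\label{d:KN}
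The function $u$ is \emph{$\K\N$-inf-compact at $x\in\X$} if:
\begin{itemize}
\item[(i)] $u$ is lower semi-continuous at $(x,y)$ for each $y\in\Phi(x)$;
\item[(ii)] whenever $\{(x_i,y_i)\}$ is a net in $\Gr(\Phi)$ with $x_i\to x$ and $\sup_i u(x_i,y_i)<+\infty$, some point of $\Phi(x)$ is an accumulation point of $\{y_i\}$.
\end{itemize}
\end{definition}

\begin{theorem}[{Feinberg and Kasyanov \cite[Theorems~3 and 5]{FK}}]\label{t:FK}
Let $u$ be $\K\N$-inf-compact at $x$. Then $\Phi^*(x)\in\K(\Y)$ and $v$ is lower semi-continuous at $x$. If $v$ is also upper semi-continuous at $x$, then so is $\Phi^*$.
\end{theorem}

Condition (ii) restricts the level sets at all parameters near $x$ simultaneously. The same is true of the compactness assumptions in Feinberg et al.~\cite{FKV} and in Bonnans and Shapiro \cite[Proposition~4.4]{BS}. We ask how much of Theorem~\ref{t:FK} survives without this uniformity, that is, under the following assumptions:
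\begin{itemize}
\item[\textbf{(P1)}] (Pointwise inf-compactness). The set $\{y\in\Phi(x):u(x,y)\le\lambda\}$ is compact for each $x\in\X$ and each $\lambda\in\R$.
\item[\textbf{(P2)}] (Lower semi-continuity of strict level sets). For each $\lambda\in\R$ the mapping $\Psi_\lambda(x):=\{y\in\Phi(x):u(x,y)<\lambda\}$ is lower semi-continuous.
\end{itemize}
Assumption (P2) follows from the usual hypotheses that $\Phi$ is lower semi-continuous and $u$ is upper semi-continuous. These hypotheses may also be imposed in any finer topology on $\Y$; cf.\ Horsley et al.~\cite{HWZ}. Under (P2) the function $v$ is upper semi-continuous, since $v(x)<\lambda$ exactly when $\Psi_\lambda(x)\ne\emptyset$.

Assumptions (P1) and (P2) do not give continuity of $v$ at a prescribed parameter, or at Lebesgue almost every real parameter; see Example~\ref{e:meager}. What may remain true is the following.

\begin{definition}
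The space $\Y$ has the \emph{generic optimum property} if, for each completely metrizable $\X$ and each pair $(\Phi,u)$ satisfying (P1) and (P2), the function $u$ is $\K\N$-inf-compact at all points of a residual subset of $\X$.
\end{definition}

By Theorem~\ref{t:FK}, at all these points $v$ is continuous and $\Phi^*$ is upper semi-continuous.

The closest earlier result is the theorem of Fort~\cite{Fort}: a lower semi-continuous mapping $F:\X\to\K(\Y)$ with metrizable $\Y$ is upper semi-continuous at the points of a residual set. The standard category argument also works for the $\aleph_0$-spaces of Michael~\cite{Mi}. These are the regular spaces with a countable family $\mathcal N$ of closed sets such that, if $C$ is compact, $W$ is open, and $C\subseteq W$, then $C\subseteq N\subseteq W$ for some $N\in\mathcal N$. Thus the next statement is a routine consequence of known ideas.

\begin{proposition}\label{p:Fort}
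Metrizable spaces and $\aleph_0$-spaces have the generic optimum property.
\end{proposition}

In infinite-dimensional problems level sets are typically compact only in the weak topology. Our results concern this case. Let $E$ be a real Banach space, and let $E_w$ be $E$ with its weak topology. The closed unit balls of $E$ and $E^*$ are denoted by $B$ and $B^*$, and $B^*$ carries the weak$^*$ topology.

Let $T$ be the set of finite words in the letters $0$ and $1$, including the empty word $\emptyset$, and let $\Ca$ be the Cantor set of infinite words. The length of $t\in T$ is $|t|$, concatenation is written as juxtaposition, and $t\preceq r$ means that $t$ is an initial segment of $r$. A \emph{$0$-chain} is an infinite sequence $t_0,t_1,\ldots$ in $T$ with $t_n0\preceq t_{n+1}$ for all $n$. Subsequences of $0$-chains are $0$-chains.

\begin{definition}
A bounded family $\{z_t\}_{t\in T}\subset E$ is a \emph{split tree} if:
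\begin{itemize}
\item[(i)] $z_{t_n}\to0$ weakly for each $0$-chain $\{t_n\}$;
\item[(ii)] for each $\sigma\in\Ca$ there is $c_\sigma\in B^*$ such that $c_\sigma(z_t)\ge1$ whenever $t1\preceq\sigma$.
\end{itemize}
\end{definition}

The first main result shows that, in the presence of a split tree, upper semi-continuity of the solution multifunction can fail at every parameter, even for a linear problem with unique solutions.

\begin{theorem}[A nowhere continuous minimizer]\label{t:example}
Let a Banach space $E$ contain a split tree, and let $\X=(0,1)$ and $\Y=E_w$. There are $\Phi:\X\to\K(\Y)$ and $c_0\in E^*$ such that, for $u(x,y):=c_0(y)$:
\begin{itemize}
\item[(a)] the sets $\Phi(x)$ are convex and lie in one ball, $\Phi$ is lower semi-continuous for the norm topology, and $\Gr(\Phi)$ is closed in $\X\times E_w$;
\item[(b)] for each $x$ the set $\Phi^*(x)$ consists of a single point $s(x)$;
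\item[(c)] $s:\X\to E_w$ is discontinuous at every point, and $u$ is $\K\N$-inf-compact at no point;
\item[(d)] for each $x$ there is $c\in E^*$ such that the function $v_c(x'):=\min_{y\in\Phi(x')}c(y)$ is not lower semi-continuous at $x$.
\end{itemize}
\end{theorem}

\begin{remark}
This problem satisfies (P1) and (P2). At every $x$ it also satisfies all the assumptions of \cite[Proposition~4.4]{BS}, except that the level sets for nearby parameters lie in a common bounded set rather than in a common compact set. The quantifiers in (d) cannot be interchanged, because each $v_c$ is upper semi-continuous and hence continuous at the points of a residual set.
\end{remark}

The second main result states that in separable spaces split trees are the only obstruction.

\begin{theorem}[Generic optimum theorem]\label{t:main}
For a separable Banach space $E$ the following statements are equivalent:
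\begin{itemize}
\item[(i)] $E_w$ has the generic optimum property;
\item[(ii)] whenever $\Phi:(0,1)\to\K(E_w)$ and $c_0\in E^*$ satisfy (a) and (b) of Theorem~\ref{t:example}, the minimizer $s$ is weakly continuous at some point;
\item[(iii)] $E$ contains no split tree.
\end{itemize}
\end{theorem}

For spaces without $\ell_1$ the criterion takes a classical form, and separability need not be assumed.

\begin{theorem}[Spaces not containing $\ell_1$]\label{t:l1}
Let $E$ be a Banach space with no subspace isomorphic to $\ell_1$. Then $E_w$ has the generic optimum property if and only if $E^*$ is norm separable. If, moreover, $E$ is separable and $E^*$ is not, then $E$ contains a split tree.
\end{theorem}

In particular, Theorem~\ref{t:example} applies to the James tree space~\cite{Ja}. Among separable spaces containing $\ell_1$ both cases occur; see Examples~\ref{e:C} and~\ref{e:L1}. Separability cannot be omitted from Theorem~\ref{t:main}; see Example~\ref{e:c0}. By Lemma~\ref{l:reduce}, Theorems~\ref{t:main} and~\ref{t:l1} also determine, within their classes of spaces, the weak topologies for which Fort's theorem holds on completely metrizable domains. We know of no earlier characterization of this kind.

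\begin{remark}
Gabriyelyan et al.\ \cite[Corollary~5.6]{GKKM} show that, for $E$ not containing $\ell_1$, the space $E_w$ is an $\aleph_0$-space if and only if $E^*$ is separable. This tells when the $\aleph_0$-space argument is available, and Theorem~\ref{t:l1} shows that otherwise its conclusion is false. Generic continuity theorems for weak topologies, such as Christensen's~\cite{Ch}, start from upper semi-continuity, which is the conclusion here. The recent papers \cite{CFL,GKR} study perturbations of the data, whereas our problem is fixed.

The tools involving trees are borrowed. Dyadic trees associated with nonseparable duals go back to Stegall~\cite{St}, and the combination of Rosenthal's theorem with a Ramsey theorem for trees goes back to Stern~\cite{Stern}. The last sentence of Theorem~\ref{t:l1} is essentially known from the construction of James tree type families in Dodos~\cite{Do}; we include a short proof. Avil\'es et al.~\cite{APR} use related dichotomies to classify lattices of weakly compact sets. The Cantor scheme in the proof of Theorem~\ref{t:main} is modeled on the one for open partitions; see Feng~\cite{Fe}.
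\end{remark}

\section{Properties of Set-Valued Mappings and Split Trees}

\begin{lemma}\label{l:reduce}
A Hausdorff space $\Y$ has the generic optimum property if and only if, for each completely metrizable $\X$, every lower semi-continuous $F:\X\to\K(\Y)$ is upper semi-continuous at all points of a residual set.
\end{lemma}

\begin{proof}
For necessity apply Theorem~\ref{t:FK} with $\Phi=F$ and $u\equiv0$.

For sufficiency let (P1) and (P2) hold, and let $F_\lambda(x)$ be the closure of $\Psi_\lambda(x)$. The mapping $F_\lambda$ is lower semi-continuous, and $F_\lambda(x)$ is a compact subset of $\{y\in\Phi(x):u(x,y)\le\lambda\}$. The set $D=\{x:F_\lambda(x)\ne\emptyset\}$ is open, so it is completely metrizable and its boundary is nowhere dense. The hypothesis applies on $D$, and $F_\lambda$ is trivially upper semi-continuous outside $\overline D$. Hence there is a residual set of points $x$ at which $F_\lambda$ is upper semi-continuous for all rational $\lambda$. Fix such an $x$.

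Let $\lambda$ be rational, $x_i\to x$, and $y_i\in F_\lambda(x_i)$. Then $\{y_i\}$ accumulates at a point of $F_\lambda(x)$. Otherwise the compact set $F_\lambda(x)$ would be covered by finitely many open sets, each eventually avoided by the net, contrary to upper semi-continuity. This proves condition (ii) of Definition~\ref{d:KN}. If condition (i) failed at $(x,y)$, there would be a rational $\lambda<u(x,y)$ and a net $(x_i,y_i)\to(x,y)$ with $y_i\in\Psi_\lambda(x_i)$. The only accumulation point of $\{y_i\}$ is $y$. So $y\in F_\lambda(x)$, which contradicts $u(x,y)>\lambda$.
\end{proof}

\begin{lemma}\label{l:G}
Let $E$ be separable, $\X$ be completely metrizable, and $F:\X\to\K(E_w)$ be lower semi-continuous. There is a dense $G_\delta$ set $G\subseteq\X$ such that:
\begin{itemize}
\item[(a)] the restriction of $F$ to $G$ is lower semi-continuous for the norm topology;
\item[(b)] if $x\in G$, $x_n\to x$ in $\X$, and $y_n\in F(x_n)$, then all weak accumulation points of $\{y_n\}$ belong to $F(x)$.
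\end{itemize}
\end{lemma}

\begin{proof}
Choose $f_1,f_2,\ldots\in B^*$ with $\|y\|=\sup_jf_j(y)$ for all $y\in E$. For $y_0\in E$ and $r>0$ consider the weakly open sets
\[
W_n=\{y:f_j(y-y_0)<r+1/n\text{ for all }j\le n\}.
\]
By weak compactness, $F(x)$ meets $y_0+rB$ if and only if it meets every $W_n$. Hence $\{x:F(x)\cap(y_0+rB)\ne\emptyset\}$ is a $G_\delta$ set, and it differs from an open set by a meager set. Discard these meager sets for all rational $r$ and all $y_0$ in a countable dense subset of $E$. Each norm open set is a union of such balls, so (a) holds on what remains.

The metric $\sum_j2^{-j}\min\{1,|f_j(y-y')|\}$ defines a topology coarser than the weak one. In this topology $F$ is lower semi-continuous and compact-valued. By Fort's theorem it is upper semi-continuous in this topology outside a meager set, and (b) holds at every such point. Take for $G$ a dense $G_\delta$ set that avoids all the meager sets mentioned.
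\end{proof}

Call $\psi:T\to T$ an \emph{embedding} if $\psi(t)i\preceq\psi(ti)$ for all $t\in T$ and $i=0,1$. An embedding is injective and maps $0$-chains to $0$-chains. For $\sigma\in\Ca$ let $\psi(\sigma)\in\Ca$ be the common extension of the words $\psi(t)$, $t\preceq\sigma$. Then $ti\preceq\sigma$ implies $\psi(t)i\preceq\psi(\sigma)$.

Let $\mathcal S$ be the set of embeddings for which $|\psi(t)|$ depends only on $|t|$. It is a closed subset of the Polish space $T^T$, and the ranges of its elements are the strong subtrees of $T$. We use Milliken's theorem (\cite{Mil}; see also \cite[Chapter~6]{To}) in the following form: \emph{for each analytic set $\mathcal A\subseteq\mathcal S$ there is $\psi\in\mathcal S$ such that $\{\psi\circ\chi:\chi\in\mathcal S\}$ is either contained in $\mathcal A$ or disjoint from it.}

\begin{lemma}\label{l:Ramsey}
Let $E$ be separable, and let $\varepsilon>0$, $y_t\in B$, $a_t\in\R$ $(t\in T)$, and $c_\sigma\in B^*$ $(\sigma\in\Ca)$ satisfy
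\begin{equation}\label{eq:sep}
c_\sigma(y_t)\le a_t\ \text{ if }t0\preceq\sigma,\qquad
c_\sigma(y_t)\ge a_t+\varepsilon\ \text{ if }t1\preceq\sigma.
\end{equation}
If $\{y_{t_n}\}$ has a weakly Cauchy subsequence for each $0$-chain $\{t_n\}$, then $E$ contains a split tree.
\end{lemma}

\begin{proof}
Let $\mathcal A$ consist of those $\psi\in\mathcal S$ for which $\{y_{\psi(0^n)}\}_n$ is not weakly Cauchy. This set is analytic: it is the projection of the Borel set of pairs $(\psi,c)\in\mathcal S\times B^*$ for which $c(y_{\psi(0^n)})$ diverges. Let $\psi$ be given by Milliken's theorem.

Every $0$-chain $\{t_n\}$ has the form $t_n=\chi(0^n)$ with $\chi\in\mathcal S$. Indeed, put $\chi(\emptyset)=t_0$ and, for $|t|=n$, let $\chi(ti)$ be an extension of $\chi(t)i$ of length $|t_{n+1}|$, choosing $t_{n+1}$ when $ti=0^{n+1}$. By assumption some subsequence $\{y_{\psi(0^{k_n})}\}$ is weakly Cauchy. Thus $\psi\circ\chi\notin\mathcal A$ for some $\chi\in\mathcal S$, and therefore for all of them. After replacing $y_t,a_t,c_\sigma$ with $y_{\psi(t)},a_{\psi(t)},c_{\psi(\sigma)}$, we may assume that $\{y_{t_n}\}$ is weakly Cauchy for every $0$-chain.

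By (\ref{eq:sep}), $|a_t|\le1$. So for each $r\in T$ there are $j<k$ with $|a_{r0^j}-a_{r0^k}|\le\varepsilon/2$. Hence we can choose $p_t,q_t\in T$, by recursion on $|t|$, such that
\[
p_t0\preceq q_t,\qquad |a_{p_t}-a_{q_t}|\le\varepsilon/2,\qquad q_ti\preceq p_{ti}\quad(i=0,1).
\]
Put $z_t=\frac2\varepsilon(y_{q_t}-y_{p_t})$. If $\{t_n\}$ is a $0$-chain, then so is $p_{t_0},q_{t_0},p_{t_1},q_{t_1},\ldots$, and therefore $z_{t_n}\to0$ weakly. Given $\sigma\in\Ca$, let $\sigma'\in\Ca$ extend all $q_t$ with $t\preceq\sigma$. If $t1\preceq\sigma$, then $p_t0\preceq q_t1\preceq\sigma'$, and
\[
c_{\sigma'}(z_t)\ge\tfrac2\varepsilon(a_{q_t}+\varepsilon-a_{p_t})\ge1.\qedhere
\]
\end{proof}

Put $\delta_t:=4^{-|t|}$, so that $\sum_{t\in T}\delta_t=2$.

\begin{lemma}\label{l:basic}
If $E$ contains a split tree, then there are a split tree $\{z_t\}$, a bounded sequence $\{w_n\}_{n\ge1}$ in $E$, and $\ell\in E^*$ such that the vectors $z_t$ and $w_n$ together, in a suitable order, form a basic sequence, and
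\[
\ell(z_t)=\delta_t\quad(t\in T),\qquad \ell(w_n)=1\quad(n\ge1).
\]
\end{lemma}

\begin{proof}
If $\{z_t\}$ is a split tree, then $\|z_t\|\ge1$ for all $t$, and $\{z_{\psi(t)}\}$ is a split tree for every embedding $\psi$. We construct embeddings one word at a time, in order of nondecreasing length, in the form
\[
\psi(\emptyset)=0^k,\qquad \psi(ti)=\psi(t)i0^k,
\]
where $k\ge1$ is chosen anew at each step. As $k\to\infty$, the vector being chosen tends weakly to zero.

First we use Mazur's construction. At the $n$th step take $k$ so large that the new vector $z$ satisfies $\|y\|\le(1+2^{-n})\|y+az\|$ for all $a\in\R$ and all $y$ in the span of the vectors already chosen. This is possible because the candidates form a weakly null sequence with norms at least $1$. We obtain a split tree $\{z'_t\}$ that is a basic sequence.

Let $c$ be the functional of this tree for $\sigma=111\ldots$, and put $w_n=z'_{1^n}/c(z'_{1^n})$ for $n\ge1$. Choose a second embedding $\psi$ of the above form so that $z_t:=z'_{\psi(t)}$ satisfies $|c(z_t)|\le\delta_t$. All the words $\psi(t)$ begin with $0$. Hence the vectors $z_t$ and $w_n$ are nonzero multiples of distinct terms of a basic sequence. The coefficient functionals $z_t^*$ are uniformly bounded because $\|z_t\|\ge1$. Extend them to $E$ with the same norms, and put $\ell=c+\sum_t(\delta_t-c(z_t))z_t^*$.
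\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Proposition~\ref{p:Fort}]
We use Lemma~\ref{l:reduce}. The metrizable case is Fort's theorem. For an $\aleph_0$-space and a lower semi-continuous $F:\X\to\K(\Y)$, the sets $\{x:F(x)\subseteq N\}$, $N\in\mathcal N$, are closed, so the union of their boundaries is meager. Let $x$ lie outside this union, and let $W\supseteq F(x)$ be open. Choose $N\in\mathcal N$ with $F(x)\subseteq N\subseteq W$. Then $F(x')\subseteq N\subseteq W$ for all $x'$ near $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:example}]
Take $z_t$, $w_n$, and $\ell$ from Lemma~\ref{l:basic}. Let $H$ be the closed linear span of all $z_t$ and $w_n$. The coefficient functionals $z_t^*$ and $w_n^*$, extended to $E$, separate the points of $H$.

\emph{Construction.} Put $I_\emptyset=(0,1]$, and let $I_{t0}$ and $I_{t1}$ be the left and right halves of $I_t$, both open on the left and closed on the right. Each $x\in(0,1)$ determines $\sigma(x)\in\Ca$ by the rule that $t\preceq\sigma(x)$ if and only if $x\in I_t$. Since $\bigcap_kI_{t0^k}=\emptyset$ for all $t$, the word $\sigma(x)$ contains infinitely many ones. Let $m_t$ be the midpoint of $I_{t0}$. These points are pairwise distinct. Choose continuous functions $\varphi_t:(0,1)\to[0,1]$ that vanish outside $I_{t0}$ and satisfy $\varphi_t(m_t)=1$.

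Define $w:[0,\infty)\to H$ by $w(0)=0$, $w(1/n)=w_n$, $w(r)=w_1$ for $r\ge1$, and linear interpolation on each interval $[\frac1{n+1},\frac1n]$. This function is bounded. On $(0,\infty)$ it is norm continuous and satisfies $\ell(w(r))=1$. For each coefficient functional $f$, the function $f\circ w$ vanishes near $0$, so it is continuous on $[0,\infty)$.

The set
\[
\Delta=\Big\{(\alpha,\beta)\in[0,1]^T\times[0,1]^T:\ \sum_t\alpha_t\le1,\ \ \alpha_t+\beta_t\le1\text{ for all }t\Big\}
\]
is convex and compact in the product topology. Put
\[
g(x,\alpha,\beta)=\sum_t\alpha_t\varphi_t(x)z_t+2\sum_t\delta_t\beta_t\,w(|x-m_t|),
\]
\[
\Phi(x)=\{g(x,\alpha,\beta):(\alpha,\beta)\in\Delta\},\qquad c_0=-\ell.
\]

\emph{Compactness and statement (a).} The function $g$ is bounded, takes values in $H$, and is affine in $(\alpha,\beta)$. Fix $x$. If $\varphi_t(x)\ne0$, then $t0\preceq\sigma(x)$. Such words form a finite set or a $0$-chain. So for $c\in E^*$ the numbers $\varphi_t(x)c(z_t)$ tend to $0$ as $|t|\to\infty$, and both series for $c(g(x,\alpha,\beta))$ converge uniformly on $\Delta$. Thus $g(x,\cdot,\cdot):\Delta\to E_w$ is continuous, and $\Phi(x)$ is convex and weakly compact.

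Let $y=g(x,\alpha,\beta)$. If $x=m_t$, we may assume that $\beta_t=0$, since $w(0)=0$. Then $g(\cdot,\alpha,\beta)$ is a uniformly convergent sum of functions that are norm continuous at $x$. It is a selection of $\Phi$ passing through $y$. Hence $\Phi$ is lower semi-continuous for the norm topology.

Let a net $(x_i,g(x_i,\alpha^i,\beta^i))$ converge to $(x,y)$ in $\X\times E_w$. Passing to a subnet, assume that $(\alpha^i,\beta^i)\to(\alpha,\beta)\in\Delta$. For each coefficient functional $f$ the function $f\circ g$ is jointly continuous on $\X\times\Delta$, so $f(y)=f(g(x,\alpha,\beta))$. Since $H$ is weakly closed, $y\in H$. Therefore $y=g(x,\alpha,\beta)\in\Phi(x)$, and the graph is closed.

\emph{Statement (b).} We have to maximize
\[
\ell(g(x,\alpha,\beta))=\sum_t\delta_t\big(\alpha_t\varphi_t(x)+2\beta_t\,{\bf I}\{x\ne m_t\}\big).
\]
If $x\ne m_t$, the $t$th term is at most $2\delta_t$, with equality exactly when $(\alpha_t,\beta_t)=(0,1)$. If $x=m_t$, it is at most $\delta_t$, with equality exactly when $(\alpha_t,\beta_t)=(1,0)$. The second case occurs for at most one $t$, so these choices together define a point of $\Delta$. Put $p(x)=2\sum_t\delta_tw(|x-m_t|)$ and $M=\{m_t:t\in T\}$. The minimizer is therefore unique, and
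\begin{equation}\label{eq:s}
\begin{aligned}
s(x)&=p(x),& v(x)&=-4&&\text{for }x\notin M,\\
s(m_t)&=p(m_t)+z_t,\quad& v(m_t)&=-4+\delta_t\quad&&\text{for }t\in T.
\end{aligned}
\end{equation}

\emph{Statements (c) and (d).} If $x\in M$, then $v=c_0\circ s$ is not lower semi-continuous at $x$ by (\ref{eq:s}). So $s$ is weakly discontinuous at $x$, and (d) holds with $c=c_0$.

Let $x\notin M$, and let $t_1,t_2,\ldots$ be the words with $t1\preceq\sigma(x)$, listed by length. Then $|m_{t_n}-x|\le2^{-|t_n|}\to0$. The sequence $\{z_{t_n}\}$ has no weak accumulation point. Indeed, such a point would lie in $H$ and have zero coefficients, so it would be $0$, whereas $c_{\sigma(x)}(z_{t_n})\ge1$ for all $n$. Since $p$ is norm continuous at $x$, it follows from (\ref{eq:s}) that $\{s(m_{t_n})\}$ has no weak accumulation point either. Hence $s$ is weakly discontinuous at $x$.

The bounded sequence $\{s(m_{t_n})\}$ has a weak$^*$ accumulation point $z\in E^{**}$, and $z\notin E$. Separating $z$ from the convex weak$^*$ compact set $\Phi(x)$, we find $c\in E^*$ with $z(c)<v_c(x)$. Then
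\[
\liminf_n v_c(m_{t_n})\le\liminf_n c(s(m_{t_n}))\le z(c)<v_c(x),
\]
which proves (d). Finally, (P2) holds, so $v$ is upper semi-continuous. By Theorem~\ref{t:FK}, $\K\N$-inf-compactness at any point would make $s$ weakly continuous there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The problems in (ii) satisfy (P1) and (P2), so (i) implies (ii) by Theorem~\ref{t:FK}. Theorem~\ref{t:example} shows that (ii) implies (iii).

Assume (iii). Let $\X$ be completely metrizable and $F:\X\to\K(E_w)$ be lower semi-continuous. By Lemma~\ref{l:reduce} it suffices to show that $F$ is upper semi-continuous outside a meager set. The closed sets $\{x:F(x)\subseteq nB\}$ cover $\X$, so the union of their interiors is residual. Working on each interior separately and rescaling, we may assume that $F(x)\subseteq B$ for all $x$.

Let $G$ be given by Lemma~\ref{l:G}, and put
\[
h(x,c)=\max_{y\in F(x)}c(y).
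\]
Each function $h(\cdot,c)$ is lower semi-continuous on $\X$. By Lemma~\ref{l:G}(a), $h$ is jointly lower semi-continuous on $G\times B^*$. For rational $a<b$ define
\[
Q_{a,b}=\Big\{(x,c)\in G\times B^*:\ h(x,c)\le a,\ \ x\in\overline{\{x'\in\X:h(x',c)>b\}}\Big\}.
\]
Let $\pi$ denote the projection onto $\X$. In Steps 1 and 2 we suppose that $\pi(Q)$ is not meager for some $Q=Q_{a,b}$, and we construct a split tree.

\emph{Step 1. There is a nonempty closed set $P\subseteq G\times B^*$ on which $h\le a$, such that each nonempty relatively open subset of $P$ contains points $(x,c)$ and $(x',c')$ with $h(x',c)>b$.}

Let $\mathcal V$ be a countable base of $B^*$. For $V\in\mathcal V$ put $A_V=\pi(Q\cap(\X\times V))$, and let $U_V$ be the union of all open sets $U\subseteq\X$ for which $U\cap A_V$ is meager. By the Banach category theorem, a set that is locally meager at each of its points is meager. Hence $N=\bigcup_V(U_V\cap A_V)$ is meager. Put
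\[
Q'=Q\setminus\bigcup_{V\in\mathcal V}(U_V\times V).
\]
Then $\pi(Q\setminus Q')\subseteq N$, so $Q'\ne\emptyset$. Let $P$ be the closure of $Q'$ in $G\times B^*$. Joint lower semi-continuity gives $h\le a$ on $P$.

Let $U\times V$ meet $P$, where $U\subseteq\X$ is open and $V\in\mathcal V$. Then $U\times V$ meets $Q'$. So $U\not\subseteq U_V$, and $U\cap A_V$ is not meager. The set $A=\pi(Q'\cap(U\times V))$ contains $(U\cap A_V)\setminus N$. Thus it is not meager, and it is dense in some nonempty open set $U'\subseteq U$. Choose $(x,c)\in Q'\cap(U'\times V)$. The set $\{x'\in U':h(x',c)>b\}$ is open, and it is nonempty by the definition of $Q$. So it contains some $x'\in A$, and $(x',c')\in Q'\cap(U\times V)$ for some $c'$. This completes Step~1.

\emph{Step 2. Construction of a split tree.} Fix a complete compatible metric on $P$, and put $\varepsilon=(b-a)/2$. We define vectors $y_t\in B$ and nonempty open sets $O_t\subseteq P$, starting from $O_\emptyset=P$. Given $O_t$, Step~1 provides $(x,c),(x',c')\in O_t$ and $y_t\in F(x')$ with $c(y_t)>b$. Choose open neighborhoods $O_{t1}$ of $(x,c)$ and $O_{t0}$ of $(x',c')$, of diameter at most $2^{-|t|}$ and with closures in $O_t$, such that
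\begin{align}
\tilde c(y_t)&>b&&\text{for all }(\tilde x,\tilde c)\in O_{t1},\label{eq:O1}\\
\dist(y_t,F(\tilde x))&<2^{-|t|}\varepsilon&&\text{for all }(\tilde x,\tilde c)\in O_{t0}.\label{eq:O0}
\end{align}
Here $\dist$ is the norm distance, and (\ref{eq:O0}) can be achieved by Lemma~\ref{l:G}(a).

For $\sigma\in\Ca$ let $(x_\sigma,c_\sigma)$ be the common point of the sets $O_t$, $t\preceq\sigma$. If $t0\preceq\sigma$, then (\ref{eq:O0}) gives $c_\sigma(y_t)\le h(x_\sigma,c_\sigma)+\varepsilon\le a+\varepsilon$. If $t1\preceq\sigma$, then (\ref{eq:O1}) gives $c_\sigma(y_t)>a+2\varepsilon$. Thus (\ref{eq:sep}) holds with $a_t=a+\varepsilon$.

For a $0$-chain $\{t_n\}$ there is $\sigma$ with $t_n0\preceq\sigma$ for all $n$. By (\ref{eq:O0}), the distance from $y_{t_n}$ to the weakly compact set $F(x_\sigma)$ tends to $0$. By the Eberlein--\v Smulian theorem, $\{y_{t_n}\}$ has a weakly convergent subsequence. Lemma~\ref{l:Ramsey} now yields a split tree, contrary to (iii). Hence all the sets $\pi(Q_{a,b})$ are meager.

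\emph{Step 3. The mapping $F$ is upper semi-continuous at each $x\in G\setminus\bigcup_{a<b}\pi(Q_{a,b})$.} For such $x$ the definition of $Q_{a,b}$ gives
\begin{equation}\label{eq:scalar}
\limsup_{x'\to x}h(x',c)\le h(x,c)\qquad\text{for all }c\in B^*.
\end{equation}
Suppose that there are a weakly open set $W\supseteq F(x)$, a sequence $x_n\to x$, and points $y_n\in F(x_n)\setminus W$. Let $z\in E^{**}$ be a weak$^*$ accumulation point of $\{y_n\}$. By (\ref{eq:scalar}), $z(c)\le h(x,c)$ for all $c\in B^*$. By Krein's theorem the closed convex hull of $F(x)$ is weakly compact, so it is weak$^*$ closed in $E^{**}$. By the separation theorem it contains $z$. Thus $z\in E$ is a weak accumulation point of $\{y_n\}$, and so $z\notin W$. But $z\in F(x)$ by Lemma~\ref{l:G}(b). This contradiction proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:l1}]
If $E^*$ is separable, then $E_w$ is an $\aleph_0$-space (\cite{Mi}; see \cite[Proposition~5.2(i)]{GKKM}), and Proposition~\ref{p:Fort} applies. Let $E^*$ be nonseparable.

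\emph{Case 1: some separable closed subspace $E_0$ of $E$ has a nonseparable dual.} There are $\varepsilon>0$ and an uncountable subset $S$ of the unit ball of $E_0^*$ whose points are at mutual distances greater than $\varepsilon$. The weak$^*$ topology of this ball has a countable base. So, after deleting countably many points, we may assume that $S$ has no weak$^*$ isolated points.

Let $O_\emptyset$ be the whole ball. Given a relatively weak$^*$ open set $O_t$ that meets $S$, choose distinct $c,c'\in O_t\cap S$. There are $y_t\in B\cap E_0$ and $a_t\in\R$ with $c(y_t)<a_t$ and $c'(y_t)>a_t+\varepsilon$. Choose open neighborhoods $O_{t0}$ of $c$ and $O_{t1}$ of $c'$, with closures in $O_t$, on which the respective inequalities persist. By compactness, for each $\sigma\in\Ca$ there is $c_\sigma\in\bigcap_{t\preceq\sigma}O_t$. Then (\ref{eq:sep}) holds.

By Rosenthal's theorem~\cite{Ro}, every bounded sequence in a space without $\ell_1$ has a weakly Cauchy subsequence. Lemma~\ref{l:Ramsey} gives a split tree in $E_0$, which is a split tree in $E$ by the Hahn--Banach theorem. This proves the last sentence of the theorem. By Theorem~\ref{t:example}, the generic optimum property fails.

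\emph{Case 2: all separable closed subspaces of $E$ have separable duals.} In this case, by C\'uth and Fabian~\cite{CF}, $E$ has an Asplund generator. In particular, one can assign to each countable set $C\subset E$ a countable set $\Gamma(C)\subset E^*$ so that:
\begin{itemize}
\item the restrictions of the elements of $\Gamma(C)$ to the closed linear span of $C$ are norm dense in the dual of this span;
\item $\Gamma(\bigcup_nC_n)=\bigcup_n\Gamma(C_n)$ whenever $C_1\subseteq C_2\subseteq\ldots$
\end{itemize}
Fix an enumeration of each $\Gamma(C)$. For unit vectors $y_1,\ldots,y_n$ let $C_k$ be the rational span of $y_1,\ldots,y_k$. Let $L(y_1,\ldots,y_n)$ consist of the first $n$ elements of each of the sets $\Gamma(C_1),\ldots,\Gamma(C_n)$.

Let $\X$ be the set of sequences $x=(y_1,y_2,\ldots)$ of unit vectors such that $L(y_1,\ldots,y_n)$ annihilates $y_{n+1}$ for all $n$. Give the unit sphere the discrete topology. Then $\X$ is closed in its countable power, so $\X$ is completely metrizable. Since $E$ is infinite-dimensional, each finite sequence obeying the rule extends to an element of $\X$. Put $F(x)=\{0,y_1,y_2,\ldots\}$. Each $y_n$ is a locally constant function of $x$, so $F$ is lower semi-continuous.

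Fix $x\in\X$, and write $L_n=L(y_1,\ldots,y_n)$ and $C=\bigcup_nC_n$. The finite sets $L_n$ increase to $\Gamma(C)$. So each element of $\Gamma(C)$ vanishes on $y_n$ for all large $n$. By density, $y_n\to0$ weakly, and $F(x)\in\K(E_w)$.

As $E^*$ is nonseparable, there is $c\in E^*$ at distance greater than $1$ from the linear span of $\Gamma(C)$. The norm of $c$ on the common kernel of $L_n$ equals its distance from the span of $L_n$. Hence this kernel contains a unit vector $y_n'$ with $c(y_n')>1$. Choose $x^n\in\X$ beginning with $y_1,\ldots,y_n,y_n'$. Then $x^n\to x$ and $y_n'\in F(x^n)$.

Only finitely many $y_k$ satisfy $c(y_k)\ge1$. By density, there is $m$ such that none of them is annihilated by all of $L_m$. The weakly open set
\[
\{y:c(y)<1\}\cup\bigcup_{f\in L_m}\{y:f(y)\ne0\}
\]
contains $F(x)$ and contains no $y_n'$ with $n\ge m$. Thus $F$ is upper semi-continuous at no point. By Lemma~\ref{l:reduce}, the generic optimum property fails.
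\end{proof}

\section{Examples and Counterexamples}

The first example shows that, even for a countable discrete $\Y$ and a continuous $u$, the exceptional set can be any nonempty meager $F_\sigma$ subset of $\R$.

\begin{example}\label{e:meager}
Let $M=\bigcup_{n\ge1}M_n$, where the sets $M_n\subset\R$ are nonempty, closed, and nowhere dense. Put $d_n(x)=\dist(x,M_n)$, $\X=\R$, $\Phi\equiv\Y=\{1,2,\ldots\}^2$, and
\[
u(x,(n,k))=n+k\,|1-kd_n(x)|.
\]
For fixed $x$ and $n$ the second term tends to $+\infty$ with $k$, so (P1) holds. Assumption (P2) holds by continuity. Let $x\notin M$ and $\lambda\in\R$. The functions $d_n$ with $n\le\lambda$ are bounded away from zero near $x$, so the $\lambda$-level sets for nearby parameters lie in one finite set. Hence $u$ is $\K\N$-inf-compact at $x$.

If $x\in M_n$, the intermediate value theorem gives points $x_k\to x$ with $d_n(x_k)=1/k$ for large $k$. Then $u(x_k,(n,k))=n$, and $\K\N$-inf-compactness fails at $x$. For $x\in M_1$ we also have $v(x)=2$ and $v(x_k)=1$. The set $M$ can have full Lebesgue measure, and $M_1$ can have positive measure.\hfill$\Box$
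\end{example}

The next example shows that (P2) cannot be replaced with continuity of $u$ and closedness of $\Gr(\Phi)$.

\begin{example}
Let $\X=\Y=\R$, and let $q_1,q_2,\ldots$ enumerate the rationals. Put $\Phi(q_n)=\{0,n\}$, $\Phi(x)=\{0\}$ for irrational $x$, and $u(x,y)=-y$. The graph is closed and (P1) holds. Since $v(q_n)=-n$, the function $v$ is lower semi-continuous at no point.\hfill$\Box$
\end{example}

The following two spaces are separable, contain $\ell_1$, and lie on opposite sides of the dichotomy.

\begin{example}\label{e:C}
In $C(\Ca)$ let $z_t$ be the indicator of $\{\sigma:t1\preceq\sigma\}$, and let $c_\sigma$ be evaluation at $\sigma$. Along a $0$-chain these indicators have disjoint supports, so they tend weakly to zero. Hence $\{z_t\}$ is a split tree. By the Banach--Mazur theorem $C(\Ca)$ embeds isometrically into $C[0,1]$. So Theorem~\ref{t:example} applies to $C[0,1]$ and to every Banach space containing it.\hfill$\Box$
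\end{example}

\begin{example}\label{e:L1}
Let $E=L_1[0,1]$. We use the fact that $E$ is strongly generated, in the sense of Schl\"uchtermann and Wheeler~\cite{SW}, by the weakly compact set $D=\{y:|y|\le1\text{ a.e.}\}$. The sets $A_{n,k}=nD+k^{-1}B$ are weakly closed. By the Dunford--Pettis theorem, a subset of $E$ is relatively weakly compact if and only if for each $k$ it lies in some $A_{n,k}$.

Let $F$ and $G$ be as in Lemma~\ref{l:G}. Let $x\in G$ lie on the boundary of none of the closed sets $\{x':F(x')\subseteq A_{n,k}\}$. Such points form a residual set. If $x_j\to x$ and $y_j\in F(x_j)$, then for each $k$ a tail of $\{y_j\}$ lies in some $A_{n,k}$, and the whole sequence does so for a larger $n$. Thus $\{y_j\}$ has a weak accumulation point, which belongs to $F(x)$ by Lemma~\ref{l:G}(b). So $F$ is upper semi-continuous at $x$, and $E_w$ has the generic optimum property. Since $E^*$ is nonseparable, the assumption on $\ell_1$ in Theorem~\ref{t:l1} is needed.\hfill$\Box$
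\end{example}

The last example shows that, without separability, the absence of split trees is not sufficient, even for a real parameter and a closed graph.

\begin{example}\label{e:c0}
Let $E=c_0(\R\times\{1,2,\ldots\})$ with unit vectors $e_{\gamma,n}$. Its separable subspaces have separable duals, so by Theorems~\ref{t:example} and~\ref{t:l1} it contains no split tree. Put $z_{\gamma,n}=e_{\gamma,1}+\cdots+e_{\gamma,n}$. Let $\theta_n:\R\to[0,1]$ be continuous, vanish outside $(2^{-n},2^{1-n})$, and equal $1$ at a point $r_n$. For $x\in\X=\R$ put $u\equiv0$ and
\[
\Phi(x)=\{a\,\theta_n(x-\gamma)z_{\gamma,n}:\ a\in[0,1],\ \gamma\in\R,\ n\ge1\}.
\]
This mapping is a union of norm continuous selections, so it is lower semi-continuous. Each $\Phi(x)$ is a bounded union of disjointly supported segments starting at $0$, so it is weakly compact.

Consider a net in $\Gr(\Phi)$ converging to $(x,y)$ in $\X\times E_w$, with $y\ne0$. Its index $\gamma$ is eventually constant. Its index $n$ does not tend to infinity, since otherwise $y$ would have infinitely many equal nonzero coordinates. So $n$ is constant along a subnet, and $y\in\Phi(x)$. Thus the graph is closed.

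For each $x$ the coordinate with index $(x,1)$ vanishes on $\Phi(x)$ and equals $1$ at $z_{x,n}\in\Phi(x+r_n)$. Hence $\Phi^*=\Phi$ is weakly upper semi-continuous at no point.\hfill$\Box$
\end{example}

\end{document}
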